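# Sharp dimension-free bounds for suboptimal importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative error $r$ of importance sampling is known to grow at least exponentially in the Kullback–Leibler divergence $D$ between the optimal and the actual proposal. We prove the converse $\log(1+r^2)\le 2D/(2-N^2)$ for $N<\sqrt2$, and a lower bound of the same form, with constants that do not involve the dimension. For densities, $N^2$ is the ratio of an upper curvature bound for the proposal to a lower curvature bound for the target. The proposal need not be log-concave and the target need not be smooth. For diffusions with a Lipschitz error in the control, $N$ is the norm of an explicit integral operator. The constants are optimal, and for $N>\sqrt2$ the variance can be infinite while $D$ is arbitrarily small. The main tool is a triangle inequality for the square root of the Kullback–Leibler divergence in which one of the three measures is arbitrary.

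## 1 Introduction

Importance sampling estimates $\mathcal Z=\mathbb E_\nu[e^{-\mathcal W}]$ by drawing from a proposal $\tilde\nu$ and reweighting. Its efficiency is measured by the relative error $r$ of a single sample, which vanishes for the optimal proposal, or target, $\nu^*\propto e^{-\mathcal W}\nu$. Proposals, however, are usually fitted by minimizing one of the divergences

$$D=\mathrm{KL}(\nu^*|\tilde\nu),\qquad \overline D=\mathrm{KL}(\tilde\nu|\nu^*).$$

The first is used in the cross-entropy method, the second in variational inference and stochastic control. Hartmann and Richter [11, Proposition 2.7] relate the three quantities by

$$D+m\overline D\le\log(1+r^2)\le D+M\overline D,\tag{1}$$

where $m$ and $M$ are the essential infimum and supremum of $\mathrm d\nu^*/\mathrm d\tilde\nu$.

In their Gaussian example, and for a diffusion whose control is off by a constant, one has $m=0$ and $M=\infty$. Yet in both cases $\log(1+r^2)=D+\overline D$, so that (1) holds with $m=M=1$. The range of the likelihood ratio is therefore not what determines the best constants. We ask what does, and whether the constants can be finite and independent of the dimension.

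We show, for densities under curvature bounds and for diffusions under Lipschitz bounds, that there are explicit numbers $n\le1\le N$ with

$$\frac{2D}{2-n^2}\le\log(1+r^2)\le\frac{2D}{2-N^2},\qquad n^2\overline D\le D\le N^2\overline D,\tag{2}$$

where the upper bound on $r$ requires $N<\sqrt2$. Consequently (1) holds with

$$m=\frac{n^4}{2-n^2},\qquad M=\frac{N^4}{2-N^2}.\tag{3}$$

For $N<\sqrt2$ none of these constants can be improved, and the threshold $\sqrt2$ cannot be raised. As an example, if $\nu$ is a standard Gaussian, $\mathcal W$ is convex and $\tilde\nu$ is any mixture of translates of $\nu$, then $e^D\le1+r^2\le e^{2D}$ in every dimension.

### 1.1 Literature overview

The lower bound $1+r^2\ge e^D$ and its relatives are discussed in [1, 11, 15]. Chatterjee and Diaconis [5] show that about $e^D$ samples are necessary and sufficient for a small $L^1$ error, provided that the log-weights concentrate. General upper bounds on $\chi^2$ in terms of KL require a bounded likelihood ratio [16]. Logarithmic Sobolev inequalities control moments of the weight through the gradient of its logarithm [3]. This leads to the relative Fisher information, which can be much larger than $D$ (Remark 2.5). A relaxed triangle inequality for KL between three Gaussians is proved in [17].

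The closest earlier result we know is due to Chen [6]. It states that $\theta\mapsto\theta^{-1}\log\mathbb E[e^{\theta F(\xi)}]$ is convex if $F$ is convex and $\xi$ is Gaussian. This implies the cases $N=1$ and $n=1$ of Proposition 2.3 in which one of the two measures is exactly the Gaussian with precision $H$. Like Chen, we exploit convexity in the drift in a stochastic control representation. That method goes back to Föllmer [10], Borell [4] and Lehec [12], and Eldan and Lee [8] applied it to semi-log-convex densities. Our additional step is to represent two divergences on the same space of drifts, where one is strongly convex and the other has a Lipschitz square root.

For diffusions, [11] bounds $r$ by the supremum of the control error or by one of its exponential moments, and notes that state-dependent bounds on the error seem hard to exploit [11, Remark 3.7]. Our coupling estimate is that of Djellout, Guillin and Wu [7]. Their concentration inequality can be combined with Hölder's inequality to bound $r$ for small Lipschitz constants. What Section 3 adds are the exact constants on both sides for each horizon, and the critical horizon. Sharp Rényi bounds for a single diffusion started at two different points are given in [2].

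### 1.2 Outline of the paper

Section 2 states the triangle inequality and derives (2) for densities. Section 3 treats path space. The examples in Section 4 prove optimality, and Section 5 concludes. Longer proofs and the standard results we use are collected in the appendix.

## 2 Importance sampling bounds based on curvature

Write $w=\mathrm d\nu^*/\mathrm d\tilde\nu$. The estimator based on $K$ independent samples from $\tilde\nu$ satisfies $\widehat{\mathcal Z}^K/\mathcal Z=K^{-1}\sum_k w(\tilde X^k)$, and

$$1+r^2=\mathbb E_{\tilde\nu}[w^2]=\mathbb E_{\nu^*}[w].$$

We set $r=\infty$ if $\nu^*\not\ll\tilde\nu$. For $N\ge1$, we say that $\mathrm T(N)$ holds if $D<\infty$ and

$$\Big|\sqrt{\mathrm{KL}(\mu|\tilde\nu)}-\sqrt{\mathrm{KL}(\nu^*|\tilde\nu)}\Big|\le N\sqrt{\mathrm{KL}(\mu|\nu^*)}\tag{4}$$

for every probability measure $\mu$ with $\mathrm{KL}(\mu|\nu^*)<\infty$. We first record what this property gives on an arbitrary measurable space.

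**Lemma 2.1** (Moments of the weight). *Assume $\mathrm T(N)$. Then $D\le N^2\overline D$, and for every $q>1$ with $(q-1)N^2<q$,*

$$\frac1{q-1}\log\mathbb E_{\tilde\nu}[w^q]\le\frac{qD}{q-(q-1)N^2}.$$

*Proof.* The first claim is trivial if $\overline D=\infty$, and otherwise it is (4) with $\mu=\tilde\nu$. For the second we use the variational formula for Rényi divergences [9]. Let $E_j=\{1/j\le w\le j\}$ and $\mathrm d\mu_j\propto w^{q-1}1_{E_j}\,\mathrm d\nu^*$. A direct computation gives

$$\log\mathbb E_{\nu^*}[w^{q-1}1_{E_j}]=(q-1)\,\mathrm{KL}(\mu_j|\tilde\nu)-q\,\mathrm{KL}(\mu_j|\nu^*).\tag{5}$$

By (4), this is at most

$$\max_{x\ge0}\big\{(q-1)(\sqrt D+Nx)^2-qx^2\big\}=\frac{q(q-1)D}{q-(q-1)N^2}.$$

Now let $j\to\infty$. ∎

Let $\nu^*$ and $\tilde\nu$ have densities $p^*$ and $\tilde p$ on $\mathbb R^d$. For a positive definite matrix $H$, we write $-\nabla^2\log p\succeq H$ if $-\log p(x)-\frac12x\cdot Hx$ is convex with values in $(-\infty,\infty]$. We write $-\nabla^2\log p\preceq H$ if this function is finite and concave. No differentiability is assumed.

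**Proposition 2.2** (Triangle inequality). *Suppose that, for some $H\succ0$ and $N\ge1$,*

$$-\nabla^2\log p^*\succeq H,\qquad-\nabla^2\log\tilde p\preceq N^2H.\tag{6}$$

*Then $\mathrm T(N)$ holds.*

*Proof.* See Appendix A.1. ∎

We can now state our main result for densities.

**Proposition 2.3** (Sharp bounds on the relative error).

*(i) Under (6) we have $D\le N^2\overline D$. If moreover $N<\sqrt2$, then*

$$\log(1+r^2)\le\frac{2D}{2-N^2}\le D+\frac{N^4}{2-N^2}\,\overline D.$$

*(ii) Suppose that $-\nabla^2\log p^*\preceq H$ and $-\nabla^2\log\tilde p\succeq n^2H$ for some $H\succ0$ and $0<n\le1$. Then $D\ge n^2\overline D$ and*

$$\log(1+r^2)\ge\frac{2D}{2-n^2}\ge D+\frac{n^4}{2-n^2}\,\overline D.$$

*Proof.* Part (i) follows from Proposition 2.2 and Lemma 2.1 with $q=2$. Exchanging the two measures gives $D\ge n^2\overline D$ in (ii), and hence the last inequality. The remaining inequality is proved in Appendix A.1. ∎

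**Remark 2.4** (Admissible targets and proposals). Both conditions in (6) are one-sided. The target may be a Gaussian conditioned on a convex rare event. The condition on the proposal says that $\tilde p(x)e^{N^2x\cdot Hx/2}$ is log-convex, and log-convexity is preserved under mixing. It therefore holds for every mixture of Gaussians with covariances $\succeq(N^2H)^{-1}$, regardless of the number and location of the components.

**Remark 2.5** (Fisher information). Let $p^*$ be the standard Gaussian and $\tilde p\propto p^*\exp(-\varepsilon k^{-2}\sum_i\sin kx_i)$ with $0<\varepsilon<1$. Then (6) holds with $N^2=1+\varepsilon$. As $k\to\infty$,

$$D\sim\frac{d\varepsilon^2}{4k^4},\qquad\mathbb E_{\nu^*}|\nabla\log w|^2\sim\frac{d\varepsilon^2}{2k^2}.$$

For $d=k^3$, both the Fisher information and $\sup w$ diverge, while Proposition 2.3 gives $r\to0$.

**Remark 2.6** (Cross-entropy method). Suppose that all proposals in a family satisfy $\mathrm T(N)$ with $N<\sqrt2$. Since $D\le\log(1+r^2)$ always holds, a minimizer of $D$ over the family also minimizes $\log(1+r^2)$ up to the factor $2/(2-N^2)$.

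Because $\mu$ in (4) is arbitrary, the upper bound extends beyond log-concave targets.

**Corollary 2.7** (Dominated targets). *Let $p^*\le e^Bp_0$, where the probability density $p_0$ satisfies (6) in place of $p^*$, with $N<\sqrt2$. Then*

$$\log(1+r^2)\le2B+\frac{2(\sqrt D+N\sqrt B)^2}{2-N^2}.$$

*Proof.* We have $1+r^2\le e^{2B}\int p_0^2/\tilde p$ and $\mathrm{KL}(p^*|p_0)\le B$. Inequality (4) for the pair $(p_0,\tilde p)$, with $\mu=\nu^*$, gives $\sqrt{\mathrm{KL}(p_0|\tilde p)}\le\sqrt D+N\sqrt B$. Apply Proposition 2.3(i) to this pair. ∎

For $N\ge\sqrt2$ the variance may be infinite, but (4) still provides the concentration that is assumed in [5].

**Corollary 2.8** (Sample size). *Assume $\mathrm T(N)$ for some $N\ge1$, and let $t>0$.*

*(i) If $\log K\ge(\sqrt D+N\sqrt t)^2$, then $\mathbb E|\widehat{\mathcal Z}^K/\mathcal Z-1|\le3e^{-t/2}$.*

*(ii) If $N^2t\le D$ and $\log K\le(\sqrt D-N\sqrt t)^2-2t$, then $\mathbb P(\widehat{\mathcal Z}^K\ge\mathcal Z/2)\le3e^{-t}$.*

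*Proof.* If $\nu^*(E)=e^{-s}$ and $\mu=\nu^*(\cdot\,|E)$, then $\mathrm{KL}(\mu|\nu^*)=s$ and $\mathrm{KL}(\mu|\tilde\nu)=s+\mathbb E_\mu[\log w]$. Thus (4) gives

$$(\sqrt D-N\sqrt s)_+^2-s\le\mathbb E_\mu[\log w]\le(\sqrt D+N\sqrt s)^2-s.$$

The left side is strictly decreasing in $s$ and the right side is nondecreasing. Denote their values at $s=t$ by $\log c_-$ and $\log c_+$. It follows that $\nu^*(w\le c_-)\le e^{-t}$ and $\nu^*(w>c_+)\le e^{-t}$. Truncating the weights as in [5] yields

$$\mathbb E|\widehat{\mathcal Z}^K/\mathcal Z-1|\le\sqrt{c_+/K}+2\nu^*(w>c_+),\qquad\mathbb P(\widehat{\mathcal Z}^K\ge\mathcal Z/2)\le K/c_-+2\nu^*(w\le c_-),$$

and both claims follow. ∎

## 3 Importance sampling in path space

As in [11], let $\mathbb P^u$ be the law on $C([0,T],\mathbb R^d)$ of

$$\mathrm dX_t^u=(b+\sigma u)(X^u_t,t)\,\mathrm dt+\sigma(X^u_t,t)\,\mathrm dW_t,\qquad X_0^u=x_{\rm init}.$$

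Let $u^*$ be the zero-variance control for $\mathcal W(X)=\int_0^Tf(X_t,t)\,\mathrm dt+g(X_T)$, and put $\delta=u^*-u$. We take $\nu^*=\mathbb P^{u^*}$ and $\tilde\nu=\mathbb P^u$, so that

$$2D=\mathbb E\int_0^T|\delta(X_t^{u^*},t)|^2\,\mathrm dt,\qquad2\overline D=\mathbb E\int_0^T|\delta(X_t^{u},t)|^2\,\mathrm dt.$$

If $\delta$ does not depend on $x$, then $\log(1+r^2)=2D$ [11, Corollary 3.6]. We determine by how much a dependence on $x$ can change this identity.

### 3.1 State-dependent suboptimality and bounds for the relative error

We assume that $b,\sigma,u,u^*$ are continuous, and locally Lipschitz in $x$ uniformly in $t$. We also assume that $\sigma$ is invertible, with operator norm at most $\bar\sigma$. With $b^*=b+\sigma u^*$, our hypothesis is that for some $\kappa\in\mathbb R$ and $\lambda\ge0$,

$$\begin{aligned}2(x-y)\cdot\big(b^*(x,t)-b^*(y,t)\big)+\|\sigma(x,t)-\sigma(y,t)\|_F^2&\le-2\kappa|x-y|^2,\\ \bar\sigma\,|\delta(x,t)-\delta(y,t)|&\le\lambda|x-y|.\end{aligned}\tag{7}$$

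Both controlled equations then have global strong solutions with finite moments, and their laws are equivalent. If $\sigma$ is constant and the sampler's drift $b+\sigma u$ satisfies the first condition with rate $\kappa_u$, one may take $\kappa=\kappa_u-\lambda$.

A *perturbation* is a progressively measurable process $v$, on any filtered probability space carrying a Brownian motion $W$, with $\|v\|^2:=\mathbb E\int_0^T|v_t|^2\mathrm dt<\infty$. Let $Y^v$ solve

$$\mathrm dY_t^v=b^*(Y^v_t,t)\,\mathrm dt+\sigma(Y^v_t,t)(v_t\,\mathrm dt+\mathrm dW_t),\qquad Y^v_0=x_{\rm init}.$$

We write $Y=Y^0$, and $\delta(Y^v)$ for the process $\delta(Y_t^v,t)$.

**Lemma 3.1** (Variational formula). *Under (7),*

$$\log(1+r^2)=\sup_v\Big\{\tfrac12\|v+\delta(Y^v)\|^2-\|v\|^2\Big\}.$$

*Proof.* See Appendix A.2. ∎

On $L^2(0,T)$, with norm $|\cdot|_2$, define

$$(S_\kappa s)(t)=\int_0^te^{-\kappa(t-t')}s(t')\,\mathrm dt',\qquad N=\|I+\lambda S_\kappa\|,\qquad n=\|I+\lambda S_{\kappa-\lambda}\|^{-1}.\tag{8}$$

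Since $y=S_\kappa s$ solves $y'=-\kappa y+s$ with $y(0)=0$, we have $I+\lambda S_{\kappa-\lambda}=(I-\lambda S_\kappa)^{-1}$.

**Proposition 3.2** (Sharp bounds for the path space relative error). *Assume (7), and define $n$ and $N$ by (8). Then $\mathrm T(N)$ holds, $n^2\overline D\le D\le N^2\overline D$, and*

$$\frac{2D}{2-n^2}\le\log(1+r^2)\le\frac{2D}{2-N^2},$$

*where the last inequality requires $N<\sqrt2$.*

*Proof.* See Appendix A.2. ∎

For contractive dynamics the constants are also independent of the horizon.

**Corollary 3.3** (Bounds for all horizons). *If $\kappa>0$ and $\ell=\lambda/\kappa<\sqrt2-1$, then for all $d$ and $T$,*

$$\frac{2D}{1+2\ell-\ell^2}\le\log(1+r^2)\le\frac{2D}{1-2\ell-\ell^2}.$$

*Proof.* Young's convolution inequality gives $\|S_\kappa\|\le1/\kappa$. Hence $N\le1+\ell$ and $n\ge1-\ell$. ∎

### 3.2 The critical time horizon

The norms in (8) can be computed from a scalar Riccati equation.

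**Proposition 3.4** (Formula for the constant). *Let $\lambda>0$. For $z>1$, let $\tau(z)\in(0,\infty]$ be the explosion time of*

$$p'=\lambda^2-2\kappa p+\frac{(\lambda+p)^2}{z^2-1},\qquad p(0)=0.$$

*Then $N\le z$ if and only if $T\le\tau(z)$. In particular, with $T_c=\tau(\sqrt2)$, we have $N<\sqrt2$ for $T<T_c$ and $N>\sqrt2$ for $T>T_c$. Here $T_c=\infty$ if $\lambda\le(\sqrt2-1)\kappa$, and otherwise*

$$T_c=\int_0^\infty\frac{\mathrm dp}{p^2+2(\lambda-\kappa)p+2\lambda^2}<\infty.$$

*Proof.* See Appendix A.2. ∎

**Remark 3.5.** For $\kappa=0$ one finds $N^2=1+\omega^2$, where $\omega>0$ solves $\omega\arctan\omega=\lambda T$. Thus $T_c=\pi/(4\lambda)$, and $\log(1+r^2)\le2D/(1-\omega^2)$ for $T<T_c$.

### 3.3 Convex costs

Proposition 2.3 is dimension-free, so it also passes to path space. It then requires neither a Lipschitz bound nor a restriction on $T$.

**Corollary 3.6** (Mixtures of open-loop controls). *Let $b(x,t)=Ax$, and let $\sigma$ be constant and invertible. Let $f$ and $g$ be continuous, bounded below and convex in $x$. If $\tilde\nu$ is any mixture of the measures $\mathbb P^u$ over deterministic $u\in L^2([0,T],\mathbb R^d)$, then $e^D\le1+r^2\le e^{2D}$.*

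*Proof.* The functional $\mathcal W$ is a continuous convex function of the Brownian path that drives the uncontrolled equation. Consider the first $k$ coefficients of the Lévy–Ciesielski expansion of this path. Under $\tilde\nu$, their law is a mixture of translates of the standard Gaussian.

Under $\nu^*$, their density relative to the standard Gaussian is log-concave. This follows from Prékopa's theorem on marginals [14], applied to finite truncations of the expansion, and bounded convergence.

Proposition 2.3(i) with $N=1$ and the data processing inequality now give $\mathbb E_{\tilde\nu}[w_k^2]\le e^{2D}$, where $w_k$ is the conditional expectation of $w$ given these coefficients. Martingale convergence and Fatou's lemma give the upper bound. The lower bound is Jensen's inequality. ∎

## 4 Examples

The following closed-form examples establish the optimality claims.

### 4.1 Gaussian densities

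Let $\nu^*=\mathcal N(c,1)$ and $\tilde\nu=\mathcal N(0,1/z)$ with $0<z<2$. As $c\to\infty$,

$$\overline D=\frac{c^2}2+O(1),\qquad D=\frac{zc^2}2+O(1),\qquad\log(1+r^2)=\frac{zc^2}{2-z}-\frac12\log\big(z(2-z)\big).$$

Taking $z=N^2$ or $z=n^2$ shows that the constants in Proposition 2.3 are optimal. Adding standard Gaussian factors to both measures gives the same conclusion in every dimension.

For $N>\sqrt2$, let $\nu^*=\mathcal N(0,1)$ and

$$\tilde p(x)\propto\exp\Big(-\frac{x^2}2-\frac{N^2-1}2(x-R)_+^2\Big).$$

Then (6) holds, and $r=\infty$ for every $R$. However, $D$ and $\overline D$ tend to zero as $R\to\infty$.

### 4.2 Ornstein–Uhlenbeck process

Take $d=1$, $\sigma=1$, $b=-\kappa x$, $x_{\rm init}=0$ and $f=g=0$. Then $u^*=0$, the process $Y$ is centred, and $Y^v=Y+S_\kappa v$.

First suppose that $N<\sqrt2$. For a continuous function $a$, let

$$\delta(x,t)=c\,a(t)\pm\lambda x,\qquad G=I\pm\lambda S_\kappa.$$

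Since $S_\kappa$ has a nonnegative kernel, $\|G\|\le N$ for both signs. We have $v+\delta(Y^v)=ca+Gv\pm\lambda Y$. If $v$ is split into its mean $\bar v$ and a centred part $v^\circ$, the functional in Lemma 3.1 becomes

$$\Big(\tfrac12|ca+G\bar v|_2^2-|\bar v|_2^2\Big)+\Big(\tfrac12\|Gv^\circ\pm\lambda Y\|^2-\|v^\circ\|^2\Big).$$

The supremum of the second bracket is finite and independent of $c$. That of the first is $c^2\langle a,(2-GG^*)^{-1}a\rangle$. The measure $\mathbb P^u$ corresponds to $v+\delta(Y^v)=0$, that is, to $v=-G^{-1}(ca\pm\lambda Y)$. Up to terms independent of $c$, we obtain

$$\overline D=\frac{c^2}2\langle a,(GG^*)^{-1}a\rangle,\qquad D=\frac{c^2}2|a|_2^2,\qquad\log(1+r^2)=c^2\langle a,(2-GG^*)^{-1}a\rangle.$$

For the plus sign, the top of the spectrum of $GG^*$ is $N^2$. For the minus sign, the bottom is $n^2$. Choose $a$ to be an approximate eigenvector and let $c\to\infty$. This shows that all constants in (2) and (3) are optimal, for each $\kappa$, $\lambda$ and $T$ with $N<\sqrt2$.

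Now suppose that $T>T_c$, and let $\delta(x,t)=\lambda(x-R)_+$. With $G=I+\lambda S_\kappa$, there is a function $s\ge0$ such that $|Gs|_2^2>2|s|_2^2$. For $v=cs$ with $c>0$,

$$\|v+\delta(Y^v)\|\ge c\,|Gs|_2-\lambda\|Y-R\|.$$

Letting $c\to\infty$ in Lemma 3.1 gives $r=\infty$ for every $R$. On the other hand, $D\to0$ and $\overline D\le D/n^2\to0$ as $R\to\infty$.

## 5 Conclusion and outlook

Under (6) or (7), the single number $N$ decides whether a small KL divergence guarantees a small relative error. For $N<\sqrt2$ it does, with the optimal dimension-free constants in (2). For $N>\sqrt2$ it does not, although $D$ still determines the sample size in the sense of Corollary 2.8.

Our hypotheses are restrictive for metastable systems, where $\kappa$ is negative and $T_c$ can be short. They also ignore the averaging of rapidly oscillating control errors. It would be useful to establish $\mathrm T(N)$ in these situations, for instance from functional inequalities for the marginals of the optimal process, and for problems with random stopping times.

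## A Appendix

### A.1 Proofs for Section 2

Let $W$ be a Brownian motion in $\mathbb R^d$ on $[0,1]$, and let $\gamma$ be the standard Gaussian density. Let $\mathcal H$ be the Hilbert space of processes that are progressively measurable for the augmented filtration of $W$ and satisfy $\|v\|^2=\mathbb E\int_0^1|v_t|^2\mathrm dt<\infty$. Let $\mu_v$ be the law of $W^v=W_1+\int_0^1v_t\,\mathrm dt$. By Lemma A.3(a) and data processing,

$$e(v):=\tfrac12\|v\|^2-\mathrm{KL}(\mu_v|\gamma)\ge0.$$

For a bounded probability density $p$, define

$$J_p(v):=\tfrac12\|v\|^2+\mathbb E\Big[\log\frac\gamma p(W^v)\Big]=\mathrm{KL}(\mu_v|p)+e(v)\in[0,\infty].\tag{9}$$

Call $\mu$ *regular* if $\mathrm{KL}(\mu|\gamma)<\infty$ and $\int e^{c|x|}\mathrm d\mu<\infty$ for all $c$. For regular $\mu$, Lemma A.4 provides $v_\mu\in\mathcal H$ with endpoint law $\mu$ and $e(v_\mu)=0$. Therefore

$$J_p(v_\mu)=\mathrm{KL}(\mu|p)\quad\text{for all $p$ simultaneously.}\tag{10}$$

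**Lemma A.1** (Curvature on the space of drifts).

*(a) If $-\nabla^2\log p\succeq I$, then $p$ is bounded and regular, $J_p-\frac12\|\cdot\|^2$ is convex, and $J_p(v)\ge\frac12\|v-v_p\|^2$.*

*(b) If $-\nabla^2\log p\preceq\beta I$ with $\beta\ge1$, then $p$ is bounded, $J_p$ is finite, and $\sqrt{J_p}$ is Lipschitz on $\mathcal H$ with constant $\sqrt{\beta/2}$.*

*Proof.* (a) The convex function $\log(\gamma/p)$ has an affine minorant, so $p$ is bounded and regular. Convexity follows from (9), because $W^v$ is affine in $v$. Since $J_p(v_p)=0$, for $0<t<1$ we get

$$0\le J_p\big((1-t)v_p+tv\big)\le tJ_p(v)-\tfrac12t(1-t)\|v-v_p\|^2.$$

Divide by $t$ and let $t\to0$.

(b) Let $U=-\log p$. For each $x$ there is a vector $\xi$ such that

$$U(y)\le U(x)+\xi\cdot(y-x)+\tfrac\beta2|y-x|^2\quad\text{for all }y.$$

Integrating $e^{-U(y)}$ gives $p(x)\le(\beta/2\pi)^{d/2}$. Thus $|U(y)|\le C(1+|y|^2)$, and $J_p$ is finite. Up to an additive constant,

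$$J_p(v)-\frac\beta2\|v\|^2=\mathbb E\Big[U(W^v)-\frac\beta2|W^v|^2\Big]+\frac{\beta-1}2\Big(\mathbb E|W^v|^2-\|v\|^2\Big).$$

The first term is concave in $v$ by assumption. The second is concave because its quadratic part is a nonnegative multiple of $\mathbb E|\int_0^1v_t\,\mathrm dt|^2-\|v\|^2\le0$.

Hence, for any $v,h\in\mathcal H$, there is a number $c$ such that

$$0\le J_p(v+th)\le J_p(v)+ct+\tfrac\beta2t^2\|h\|^2\quad\text{for all }t\in\mathbb R.$$

The quadratic on the right is nonnegative, so $c^2\le2\beta\|h\|^2J_p(v)$. Setting $t=1$ gives

$$\sqrt{J_p(v+h)}\le\sqrt{J_p(v)}+\sqrt{\beta/2}\,\|h\|.\qquad∎$$

*Proof of Proposition 2.2.* After a linear change of variables, $H=I$. Lemma A.1(a) applies to $p^*$, and Lemma A.1(b) applies to $\tilde p$ with $\beta=N^2$. In particular, $D=J_{\tilde p}(v_{p^*})<\infty$. For regular $\mu$,

$$\Big|\sqrt{J_{\tilde p}(v_\mu)}-\sqrt{J_{\tilde p}(v_{p^*})}\Big|\le\frac N{\sqrt2}\|v_\mu-v_{p^*}\|\le N\sqrt{J_{p^*}(v_\mu)}.$$

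By (10), this is (4).

For general $\mu$ with $\mathrm{KL}(\mu|\nu^*)<\infty$, let $\mu^R$ be $\mu$ conditioned on the ball $B_R$. It is regular, since $p^*/\gamma$ is bounded on $B_R$. For $p\in\{p^*,\tilde p\}$, the negative part of $\log(\mathrm d\mu/\mathrm dp)$ is $\mu$-integrable, and so

$$\mathrm{KL}(\mu^R|p)=\frac1{\mu(B_R)}\int_{B_R}\log\frac{\mathrm d\mu}{\mathrm dp}\,\mathrm d\mu-\log\mu(B_R)\longrightarrow\mathrm{KL}(\mu|p).$$

Thus (4) passes to the limit. ∎

*Proof of Proposition 2.3(ii).* We may assume $0<r<\infty$, so that $0<D<\infty$. Change variables so that $n^2H=I$, and put $\beta=n^{-2}$. Now Lemma A.1(a) applies to $\tilde p$ and Lemma A.1(b) to $p^*$. The density $p^*$ is bounded, and it has all exponential moments by the Cauchy–Schwarz inequality and $r<\infty$. It is therefore regular.

Let $\Delta=\|v_{p^*}-v_{\tilde p}\|>0$, and for $\theta\ge0$ let $v=v_{p^*}+\theta(v_{p^*}-v_{\tilde p})$. The convex function $J_{\tilde p}-\frac12\|\cdot-v_{\tilde p}\|^2$ vanishes at $v_{\tilde p}$ and equals $D-\Delta^2/2$ at $v_{p^*}$. Its value at $v$ is thus at least $(1+\theta)(D-\Delta^2/2)$. Together with Lemma A.1(b), this gives

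$$J_{\tilde p}(v)\ge(1+\theta)D+\tfrac12\theta(1+\theta)\Delta^2,\qquad J_{p^*}(v)\le\tfrac\beta2\theta^2\Delta^2.$$

By Lemma A.2, (9) and $e(v)\ge0$,

$$\log(1+r^2)\ge J_{\tilde p}(v)-2J_{p^*}(v)\ge D+\theta\Big(D+\frac{\Delta^2}2\Big)-\frac{2\beta-1}2\,\theta^2\Delta^2.$$

Maximizing over $\theta$ and using $(D+\Delta^2/2)^2\ge2D\Delta^2$ yields

$$\log(1+r^2)\ge D+\frac{(D+\Delta^2/2)^2}{2(2\beta-1)\Delta^2}\ge D+\frac D{2\beta-1}=\frac{2D}{2-n^2}.\qquad∎$$

### A.2 Proofs for Section 3

We begin with the coupling estimate of [7]. Given a perturbation $v$, put $s(t)=(\mathbb E|v_t|^2)^{1/2}$. Let $\phi_j(t)$ be the expectation of $e^{2\kappa t}|Y_t^v-Y_t|^2$, stopped when $|Y^v|+|Y|$ reaches $j$. Itô's formula, (7) and the Cauchy–Schwarz inequality give

$$\phi_j(t)\le2\bar\sigma\int_0^te^{\kappa t'}s(t')\sqrt{\phi_j(t')}\,\mathrm dt',\qquad\text{hence}\qquad\sqrt{\phi_j(t)}\le\bar\sigma\int_0^te^{\kappa t'}s(t')\,\mathrm dt'.$$

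So $Y^v$ does not explode, and by Fatou's lemma

$$\big(\mathbb E|\delta(Y_t^v,t)-\delta(Y_t,t)|^2\big)^{1/2}\le\lambda(S_\kappa s)(t).\tag{11}$$

In particular, $\|\delta(Y^v)\|<\infty$. The law $\mu$ of $Y^v$ is absolutely continuous with respect to $\nu^*$, and Girsanov's formula reads

$$\log w(Y^v)=\int_0^T\delta(Y_t^v,t)\cdot(\mathrm dW_t+v_t\,\mathrm dt)+\frac12\int_0^T|\delta(Y_t^v,t)|^2\,\mathrm dt.$$

Taking expectations,

$$\mathbb E_\mu[\log w]=\tfrac12\|v+\delta(Y^v)\|^2-\tfrac12\|v\|^2.\tag{12}$$

By Lemma A.3(b) and (12), every $\mu$ with $\mathrm{KL}(\mu|\nu^*)<\infty$ is the law of some $Y^v$ with

$$\mathrm{KL}(\mu|\nu^*)=\tfrac12\|v\|^2,\qquad\mathrm{KL}(\mu|\tilde\nu)=\tfrac12\|v+\delta(Y^v)\|^2.\tag{13}$$

*Proof of Lemma 3.1.* The inequality "$\ge$" follows from Lemma A.2, Lemma A.3(a) and (12). For "$\le$", apply (13) to the measures $\mu_j$ in (5) with $q=2$, and let $j\to\infty$. ∎

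*Proof of Proposition 3.2.* Put $a(t)=(\mathbb E|\delta(Y_t,t)|^2)^{1/2}$, so that $\|\delta(Y)\|^2=|a|_2^2=2D$. By (11),

$$\|v+\delta(Y^v)-\delta(Y)\|\le|s+\lambda S_\kappa s|_2\le N\|v\|.$$

In view of (13), this proves $\mathrm T(N)$. Lemma 2.1 then gives both upper bounds.

The perturbation $v=-\delta(X^u)$ has $Y^v=X^u$ and $|s|_2^2=2\overline D$. For this choice, (11) gives $(I-\lambda S_\kappa)s\le a$. The inverse $I+\lambda S_{\kappa-\lambda}$ preserves positivity, so $|s|_2\le|a|_2/n$. This is $n^2\overline D\le D$.

For the lower bound on $r$, let $\theta\ge0$ and $s=\theta(I+\lambda S_{\kappa-\lambda})a\ge0$. Define $v_t=s(t)\xi_t$, where $\xi_t=\delta(Y_t,t)/a(t)$ if $a(t)>0$, and $\xi_t$ is a fixed unit vector otherwise. Then $\mathbb E|\xi_t|^2=1$ and $v_t+\delta(Y_t,t)=(s+a)(t)\,\xi_t$. By (11),

$$\big(\mathbb E|v_t+\delta(Y_t^v,t)|^2\big)^{1/2}\ge(a+s-\lambda S_\kappa s)(t)=(1+\theta)a(t).$$

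Since $\|v\|\le\theta|a|_2/n$, Lemma 3.1 yields

$$\log(1+r^2)\ge2D\Big(\frac{(1+\theta)^2}2-\frac{\theta^2}{n^2}\Big).$$

The choice $\theta=n^2/(2-n^2)$ gives the claim. ∎

*Proof of Proposition 3.4.* With $y=S_\kappa s$, we have $N\le z$ if and only if

$$Q(s):=\int_0^T\big((s+\lambda y)^2-z^2s^2\big)\,\mathrm dt\le0\quad\text{for all }s\in L^2(0,T).$$

Wherever $P(t)=p(T-t)$ is defined, completing the square gives

$$(Py^2)'+(s+\lambda y)^2-z^2s^2=-(z^2-1)\Big(s-\frac{(\lambda+P)y}{z^2-1}\Big)^2.$$

If $T<\tau(z)$, integration gives $Q\le0$, because $y(0)=P(T)=0$. The case $T=\tau(z)$ follows by letting the horizon increase to $T$.

If $T>\tau(z)$, then $P(t)\to+\infty$ as $t\downarrow t_0=T-\tau(z)>0$. For $t_1>t_0$, take $s=1$ on $[0,t_1]$ and $s=(\lambda+P)y/(z^2-1)$ afterwards. Then $Q(s)=P(t_1)y(t_1)^2+O(1)$, which tends to infinity as $t_1\downarrow t_0$. This proves the equivalence.

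If $T<T_c$, continuous dependence on $z$ gives $T<\tau(z)$ for some $z<\sqrt2$, so $N<\sqrt2$. Finally, for $z=\sqrt2$ the equation is $p'=p^2+2(\lambda-\kappa)p+2\lambda^2$. Its right side has a positive zero exactly when $\kappa-\lambda\ge\sqrt2\lambda$, and then $p$ stays bounded. Otherwise, separation of variables gives the stated integral. ∎

### A.3 Auxiliary statements

The following facts are standard.

**Lemma A.2** (Gibbs inequality). *If $r<\infty$ and $\mathrm{KL}(\mu|\nu^*)<\infty$, then*

$$\mathrm{KL}(\mu|\tilde\nu)-2\,\mathrm{KL}(\mu|\nu^*)=\mathbb E_\mu[\log w]-\mathrm{KL}(\mu|\nu^*)\le\log(1+r^2).$$

*Proof.* The difference between the two sides of the inequality is the KL divergence of $\mu$ from the probability measure $w\nu^*/(1+r^2)$. ∎

**Lemma A.3** (Entropy and drifts [7, 10, 12, 13]). *Let $\mathbb P$ be the law of a nonexplosive SDE with deterministic initial point, continuous coefficients that are locally Lipschitz in $x$, and invertible diffusion coefficient.*

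*(a) Replace $\mathrm dW_t$ by $\mathrm dW_t+v_t\,\mathrm dt$, where $v$ is progressively measurable and $\|v\|<\infty$. Then the law $\mu$ of the solution satisfies $\mathrm{KL}(\mu|\mathbb P)\le\frac12\|v\|^2$.*

*(b) If $\mathrm{KL}(\mu|\mathbb P)<\infty$, then under $\mu$ the canonical process solves such an equation, with $\mathrm{KL}(\mu|\mathbb P)=\frac12\|v\|^2$.*

**Lemma A.4** (Föllmer drift). *For every regular $\mu$ there is $v\in\mathcal H$ with $\mu_v=\mu$ and $\frac12\|v\|^2=\mathrm{KL}(\mu|\gamma)$.*

*Proof.* Let $\rho=\mathrm d\mu/\mathrm d\gamma$ and $h(x,t)=\mathbb E[\rho(x+W_{1-t})]$. Under Wiener measure weighted by $\rho$ at the endpoint, the canonical process solves

$$\mathrm dX_t=\nabla\log h(X_t,t)\,\mathrm dt+\mathrm dW_t,\qquad X_0=0.$$

Its endpoint has law $\mu$, and $\mathbb E\int_0^1|\nabla\log h(X_t,t)|^2\mathrm dt=2\,\mathrm{KL}(\mu|\gamma)$ [10, 12].

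Since $\mu$ has all exponential moments, the positive function $h$ and its spatial derivatives are finite and continuous on $\mathbb R^d\times[0,1)$. Pathwise uniqueness therefore holds on each interval $[0,1-\varepsilon]$. By the Yamada–Watanabe theorem the solution is strong, so $v_t=\nabla\log h(X_t,t)$ defines an element of $\mathcal H$. ∎
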